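\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\medskip\noindent\textsc{Proof.}}{\hspace*{\fill}$\blacksquare$\medskip}

\newcommand{\Atm}{\mathit{Atm}}
\newcommand{\Nom}{\mathit{Nom}}
\newcommand{\Agt}{\mathit{Agt}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\DLCA}{\mathrm{DLCA}}
\newcommand{\DLCAG}{\mathrm{DLCAG}}
\newcommand{\play}{\mathsf{play}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\rel}[1]{\mathrel{S_{#1}}}
\newcommand{\ax}[1]{\textbf{#1}}

\begin{document}

\title{A Short Completeness Proof for\\ the Dynamic Logic of Cognitive Attitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Lorini's theorem that the Dynamic Logic of Cognitive Attitudes is sound and complete for multi-agent cognitive models. Derivations are taken to be well-founded, and the test axiom is read as an equivalence, as it is in the original proof; both readings are necessary. We enlarge the logic, preserving all its rules, until every nominal decides every formula. The consistent nominals, up to provable equivalence, then form the required model. No canonical model, quasi-model or Lindenbaum lemma for infinitary theories is needed. The proof also covers the extension of the logic by choices from a finite set of actions.
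\end{abstract}

\section{Introduction}

The use of names for states in dynamic logic goes back to Passy and Tinchev \cite{PT}, who showed that names make the intersection and complement of programs axiomatizable. Gargov and Goranko \cite{GG} developed the method for modal logic in general. Lorini \cite{L19,L21} applied it to the Dynamic Logic of Cognitive Attitudes ($\DLCA$), in which knowledge, belief, desire and preference are expressed by programs over plausibility and desirability orderings. The main theorem about this logic \cite[Theorem~1]{L21} is its soundness and completeness for multi-agent cognitive models.

The proof in \cite{L21} builds a canonical model from all maximal consistent theories closed under an infinitary covering rule. It relies on a Lindenbaum lemma for such theories, for whose proof it refers to \cite{PT}. This lemma is applied again to find successors, and again, after a further limit construction, to handle sequential composition. Since a nominal may hold at many canonical worlds, the argument ends with a detour through quasi-models and generated submodels.

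Our aim is to prove the theorem without these steps. Call a logic \emph{decisive} if, for every nominal $x$ and formula $\varphi$, it proves $x\to\varphi$ or $x\to\neg\varphi$. A consistent decisive logic already describes a model: the worlds are the consistent nominals, up to equivalence, and $\varphi$ is true at $x$ when $x\to\varphi$ is provable. It therefore suffices to extend $\DLCA$ to a decisive logic in which a given consistent formula stays consistent. The extension is again closed under \emph{all} the rules. Hence one instance of the covering rule (Lemma~\ref{lem:witness}) does two jobs: applied in the original logic it builds the extension, and applied in the extension it supplies successors.

The ingredients have well-known sources. Lemma~\ref{lem:witness} is a form of the Paste rule of hybrid logic \cite{BT,BRV}, and the chain of formulas in Lemma~\ref{lem:decisive} is the usual Henkin or Rasiowa--Sikorski construction \cite{H,RS}. The closest earlier argument is the hybrid completeness proof that extracts a named model from one maximal consistent set and reads its properties off the instances of axioms at nominals \cite[Section~7.3]{BRV}; see also \cite{SP} and, for infinitary systems, \cite{KRV}. That proof adds new nominals and uses satisfaction operators $@_x$, which $\DLCA$ lacks, to obtain a maximal consistent set for each world. Here the language stays fixed, and the model is built by ordinary modal reasoning inside one logic. In algebraic terms we take the atom structure \cite{JT} of a Lindenbaum algebra, and Lemma~\ref{lem:force} says that this algebra is permeated in the sense of Conradie and Robinson \cite{CR}. What we contribute is the reduction of Lorini's theorem to decisive logics, and the short proof that results. We use no result from the works just cited.

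Section~\ref{sec:logic} recalls the semantics and the language. Section~\ref{sec:ax} gives the axioms and the proof. Section~\ref{sec:games} derives completeness for the logic with choices, and Section~\ref{sec:concl} concludes.

\section{Dynamic Logic of Cognitive Attitudes}\label{sec:logic}

The definitions in this section are those of \cite{L21}. Fix disjoint countably infinite sets $\Atm$ of atomic propositions and $\Nom$ of nominals, and a finite set $\Agt$ of agents. Throughout, $p\in\Atm$, $x,y\in\Nom$, $i\in\Agt$ and $\tau\in\{P,D\}$, where $P$ stands for plausibility and $D$ for desirability.

\begin{definition}[Multi-agent cognitive model]
A multi-agent cognitive model (MCM) $M$ consists of a set $W$ of worlds, preorders $\preceq_{i,\tau}$ and equivalence relations $\equiv_i$ on $W$, and a valuation $V:W\to 2^{\Atm\cup\Nom}$, subject to the following constraints:
\begin{description}
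\item[(C1)] $w\preceq_{i,\tau}v$ implies $w\equiv_i v$;
\item[(C2)] $w\equiv_i v$ implies $w\preceq_{i,\tau}v$ or $v\preceq_{i,\tau}w$;
\item[(C3)] every $V(w)$ contains a nominal;
\item[(C4)] if $V(w)$ and $V(v)$ share a nominal, then $w=v$.
\end{description}
\end{definition}

Programs and formulas are generated by the grammar
\begin{align*}
\pi &::= {\equiv_i} \mid {\preceq_{i,\tau}} \mid {\preceq^\sim_{i,\tau}} \mid \pi;\pi' \mid \pi\cup\pi' \mid \pi\cap\pi' \mid -\pi \mid \varphi?\\
\varphi &::= p \mid x \mid \neg\varphi \mid \varphi\wedge\varphi' \mid [\pi]\varphi .
\end{align*}
The remaining Boolean connectives are the usual abbreviations, and $\dia{\pi}\varphi$ stands for $\neg[\pi]\neg\varphi$.

\begin{definition}[Truth conditions]\label{def:truth}
In an MCM $M$, an atomic proposition or a nominal is true at $w$ iff it belongs to $V(w)$. Negation and conjunction are classical, and $M,w\models[\pi]\varphi$ iff $M,v\models\varphi$ for all $v$ with $(w,v)\in R_\pi$. Here $R_{\equiv_i}$ and $R_{\preceq_{i,\tau}}$ are the given relations, and
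\begin{align*}
R_{\preceq^\sim_{i,\tau}} &= R_{\equiv_i}\setminus R_{\preceq_{i,\tau}}, &
R_{\pi;\pi'} &= \{(w,v): \exists u\,(w R_\pi u \text{ and } u R_{\pi'} v)\},\\
R_{\pi\cup\pi'} &= R_\pi\cup R_{\pi'}, &
R_{-\pi} &= \{(w,v): v R_\pi w\},\\
R_{\pi\cap\pi'} &= R_\pi\cap R_{\pi'}, &
R_{\varphi?} &= \{(w,w): M,w\models\varphi\}.
\end{align*}
\end{definition}

We write $M\models\varphi$ if $\varphi$ is true at every world of $M$, and $M\models L$ if this holds for every $\varphi$ in the set $L$. A formula $\varphi$ is \emph{valid} if $M\models\varphi$ for every MCM $M$.

\section{Axiomatization}\label{sec:ax}

From now on $\equiv$, $\preceq$ and $\preceq^\sim$ abbreviate $\equiv_i$, $\preceq_{i,\tau}$ and $\preceq^\sim_{i,\tau}$, for arbitrary $i$ and $\tau$. The letter $\alpha$ stands for either of the programs $\equiv$ and $\preceq$.

\begin{definition}[Logic]
A \emph{logic} is a set of formulas that contains all instances of classical tautologies and of the axioms
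\begin{align*}
&([\pi]\varphi\wedge[\pi](\varphi\to\psi))\to[\pi]\psi \tag{\ax{K}}\\
&[\alpha]\varphi\to\varphi \tag{\ax{T}}\\
&[\alpha]\varphi\to[\alpha][\alpha]\varphi \tag{\ax{4}}\\
&\neg[\equiv]\varphi\to[\equiv]\neg[\equiv]\varphi \tag{\ax{5}}\\
&[\equiv]\varphi\to[\preceq]\varphi \tag{\ax{Inc}}\\
&(\dia{\equiv}\varphi\wedge\dia{\equiv}\psi)\to
 \big(\dia{\equiv}(\varphi\wedge\dia{\preceq}\psi)\vee\dia{\equiv}(\psi\wedge\dia{\preceq}\varphi)\big) \tag{\ax{Conn}}\\
&[\pi;\pi']\varphi\leftrightarrow[\pi][\pi']\varphi \tag{\ax{Red}$_;$}\\
&[\pi\cup\pi']\varphi\leftrightarrow([\pi]\varphi\wedge[\pi']\varphi) \tag{\ax{Red}$_\cup$}\\
&([\pi]\varphi\wedge[\pi']\psi)\to[\pi\cap\pi'](\varphi\wedge\psi) \tag{\ax{Add1}}\\
&(\dia{\pi}x\wedge\dia{\pi'}x)\to\dia{\pi\cap\pi'}x \tag{\ax{Add2}}\\
&\varphi\to[\pi]\dia{-\pi}\varphi \tag{\ax{Conv1}}\\
&\varphi\to[-\pi]\dia{\pi}\varphi \tag{\ax{Conv2}}\\
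&([\preceq]\varphi\wedge[\preceq^\sim]\varphi)\leftrightarrow[\equiv]\varphi \tag{\ax{Comp1}}\\
&\dia{\preceq}x\to[\preceq^\sim]\neg x \tag{\ax{Comp2}}\\
&[\varphi?]\psi\leftrightarrow(\varphi\to\psi) \tag{\ax{Red}$_?$}\\
&\dia{\pi}(x\wedge\varphi)\to[\pi'](x\to\varphi) \tag{\ax{Most}}
\end{align*}
and is closed under modus ponens and the rules
\[
\frac{\varphi}{[\pi]\varphi}\ \ (\ax{Nec})
\qquad\qquad
\frac{[\pi]\neg x\ \text{ for all } x\in\Nom}{[\pi]\bot}\ \ (\ax{Cov}).
\]
Closure under substitution is not required. The least logic is $\DLCA$.
\end{definition}

We dispose of soundness first.

\begin{proposition}\label{prop:sound}
For every MCM $M$, the set $\{\varphi: M\models\varphi\}$ is a logic.
\end{proposition}
\begin{proof}
Axioms \ax{T}, \ax{4} and \ax{5} hold because $\preceq$ is a preorder and $\equiv$ an equivalence relation. \ax{Inc} and \ax{Comp1} follow from C1. \ax{Conn} follows from C2, since any two $\equiv$-successors of a world are $\equiv$-related. \ax{Add2}, \ax{Comp2} and \ax{Most} hold because, by C4, at most one world satisfies $x$. By C3, a $\pi$-successor of any world would refute some premise of \ax{Cov}, so this rule preserves truth. The other axioms and rules are immediate from Definition~\ref{def:truth}.
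\end{proof}

Two points in the presentation of $\DLCA$ in \cite{L21} need comment. First, \ax{Red}$_?$ is printed there as a left-to-right implication, although it is used as an equivalence (for instance in the proof of Lemma~2 of that paper). The equivalence is needed. Indeed, take a nonempty MCM and let every test denote the identity relation. The printed implication holds, and the verification of the other axioms and rules is unaffected, but the valid formula $[\bot?]\bot$ is false. Second, derivations are described there as countable sequences whose members are axioms or follow from later members. They must be understood to be well-founded, since otherwise $\bot,\ \bot\to\bot,\ \bot,\ \bot\to\bot,\dots$ would be one. This is what taking the least logic amounts to.

We turn to completeness. Given a logic $L$, a formula $\varphi$ is \emph{$L$-consistent} if $\neg\varphi\notin L$. We freely use two standard consequences of \ax{K} and \ax{Nec}. The operators $[\pi]$ and $\dia{\pi}$ preserve implications in $L$, and if $\dia{\pi}\varphi$ is $L$-consistent, then so is $\varphi$.

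The first lemma says that a successor can always be given a name.

\begin{lemma}\label{lem:witness}
Let $L$ be a logic. If $\chi\wedge\dia{\pi}\varphi$ is $L$-consistent, then so is $\chi\wedge\dia{\pi}(x\wedge\varphi)$ for some nominal $x$.
\end{lemma}
\begin{proof}
Put $\rho=\chi?;(\pi;\varphi?)$. By \ax{Red}$_;$ and \ax{Red}$_?$, any formula $[\rho]\psi$ is equivalent to $\chi\to[\pi](\varphi\to\psi)$. So $[\rho]\bot$ is equivalent to $\neg(\chi\wedge\dia{\pi}\varphi)$, and $[\rho]\neg x$ to $\neg(\chi\wedge\dia{\pi}(x\wedge\varphi))$. The lemma is thus the contrapositive of \ax{Cov} for $\rho$.
\end{proof}

\begin{definition}[Decisive logic]
A logic $L$ is \emph{decisive} if $x\to\varphi\in L$ whenever $x$ is a nominal and $x\wedge\varphi$ is $L$-consistent.
\end{definition}

The next lemma contains the only limit construction of the proof.

\begin{lemma}\label{lem:decisive}
Let $L$ be a logic and let $\varphi$ be $L$-consistent. Then $\varphi$ is $L^*$-consistent for some decisive logic $L^*\supseteq L$.
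\end{lemma}
\begin{proof}
Enumerate all pairs of a program and a formula as $(\pi_n,\psi_n)$, $n\geq 0$. We define $L$-consistent formulas $\chi_n$, starting with $\chi_0=\varphi$. If $\chi_n\wedge\dia{\pi_n}\psi_n$ is $L$-consistent, use Lemma~\ref{lem:witness} to choose an $L$-consistent formula
\[
\chi_{n+1}=\chi_n\wedge\dia{\pi_n}(x\wedge\psi_n).
\]
Otherwise $\chi_n\to[\pi_n]\neg\psi_n\in L$, and we put $\chi_{n+1}=\chi_n$. Let
\[
\Gamma=\{\psi:\chi_n\to\psi\in L\text{ for some }n\}.
\]
Each $\chi_{n+1}$ implies $\chi_n$, so $\Gamma$ is closed under modus ponens. It includes $L\cup\{\varphi\}$ and omits $\bot$. By construction, for all $\pi$ and $\psi$,
\begin{equation}\label{eq:star}
\text{if }[\pi]\neg\psi\notin\Gamma,\text{ then }\dia{\pi}(x\wedge\psi)\in\Gamma\text{ for some }x.
\end{equation}
Now define
\[
L^*=\{\psi:[\rho]\psi\in\Gamma\text{ for every program }\rho\}.
\]
We have $L\subseteq L^*$ because $L$ is closed under \ax{Nec}. Taking $\rho=\top?$ shows that $L^*\subseteq\Gamma$, so $\neg\varphi\notin L^*$. The set $L^*$ is closed under modus ponens by \ax{K}, and under \ax{Nec} by \ax{Red}$_;$.

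For \ax{Cov}, suppose $[\pi]\bot\notin L^*$. Then $[\rho;\pi]\neg\top\notin\Gamma$ for some $\rho$. By (\ref{eq:star}), $\dia{\rho;\pi}x\in\Gamma$ for some $x$. Hence $[\rho][\pi]\neg x\notin\Gamma$, and so $[\pi]\neg x\notin L^*$. Thus $L^*$ is a logic.

For decisiveness, suppose $\neg(x\wedge\psi)\notin L^*$. Then $[\rho]\neg(x\wedge\psi)\notin\Gamma$ for some $\rho$. By (\ref{eq:star}), $\dia{\rho}(y\wedge x\wedge\psi)\in\Gamma$ for some $y$, and hence $\dia{\rho}(x\wedge\psi)\in\Gamma$. By \ax{Most}, $[\rho'](x\to\psi)\in\Gamma$ for every $\rho'$. That is, $x\to\psi\in L^*$.
\end{proof}

It remains to read a model off a decisive logic.

\begin{definition}[Model of a decisive logic]
Let $L$ be a decisive logic. Call nominals $x$ and $y$ equivalent if $x\leftrightarrow y\in L$, and let $W\subseteq\Nom$ contain one representative of each equivalence class of $L$-consistent nominals. For $w,v\in W$, define
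\[
w\Vdash\varphi\ \text{ iff }\ w\to\varphi\in L,
\qquad\qquad
w\rel{\pi}v\ \text{ iff }\ w\Vdash\dia{\pi}v.
\]
The structure $M_L$ has $W$ as its set of worlds, $S_{\preceq_{i,\tau}}$ and $S_{\equiv_i}$ as its relations, and the valuation $V(w)=\{a\in\Atm\cup\Nom: w\Vdash a\}$.
\end{definition}

\begin{lemma}\label{lem:force}
Let $L$ be a decisive logic and $w\in W$.
\begin{enumerate}
\item[(a)] $w\Vdash\varphi$ for all $\varphi\in L$. Moreover, $w\Vdash\neg\varphi$ iff $w\nVdash\varphi$, and $w\Vdash\varphi\wedge\psi$ iff $w\Vdash\varphi$ and $w\Vdash\psi$.
\item[(b)] $w\Vdash x$ iff $w\leftrightarrow x\in L$. In particular, for $v\in W$, $w\Vdash v$ iff $w=v$.
\item[(c)] $w\Vdash\dia{\pi}\varphi$ iff there is $v\in W$ with $w\rel{\pi}v$ and $v\Vdash\varphi$. Dually, $w\Vdash[\pi]\varphi$ iff $v\Vdash\varphi$ whenever $w\rel{\pi}v$.
\end{enumerate}
Furthermore, if $\varphi$ is $L$-consistent, then $v\Vdash\varphi$ for some $v\in W$.
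\end{lemma}
\begin{proof}
Since $L$ is decisive and $w$ is $L$-consistent,
\begin{equation}\label{eq:atom}
w\Vdash\varphi\quad\text{iff}\quad w\wedge\varphi\text{ is $L$-consistent}.
\end{equation}

(a) By (\ref{eq:atom}), $w\Vdash\neg\varphi$ iff $\neg(w\wedge\neg\varphi)\notin L$, that is, iff $w\nVdash\varphi$. The other claims are propositional logic.

(b) If $w\Vdash x$, then $x\wedge w$ is $L$-consistent, so also $x\to w\in L$. The converse is trivial.

(c) If $w\to\dia{\pi}v$ and $v\to\varphi$ are in $L$, then so is $w\to\dia{\pi}\varphi$. Conversely, let $w\Vdash\dia{\pi}\varphi$. By (\ref{eq:atom}) and Lemma~\ref{lem:witness}, some $w\wedge\dia{\pi}(x\wedge\varphi)$ is $L$-consistent. Then $w\wedge\dia{\pi}x$ and $x\wedge\varphi$ are $L$-consistent. So $x$ has a representative $v\in W$, and (\ref{eq:atom}) gives $w\rel{\pi}v$ and $v\Vdash\varphi$. The dual statement follows by (a).

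Finally, if $\varphi$ is $L$-consistent, Lemma~\ref{lem:witness} with $\chi=\top$ and $\pi=\top?$ gives an $L$-consistent $x\wedge\varphi$. Take for $v$ the representative of $x$.
\end{proof}

Since every world is also a formula, each property required of $M_L$ can now be read off an instance of the corresponding axiom.

\begin{lemma}\label{lem:model}
Let $L$ be a decisive logic. Then $M_L$ is an MCM, and $M_L,w\models\varphi$ iff $w\Vdash\varphi$, for all $w\in W$ and all formulas $\varphi$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:force}(b), $w\in V(w)$, and worlds that share a nominal are equivalent, hence equal. So C3 and C4 hold.

Let $w,v,u\in W$. By Lemma~\ref{lem:force}, every axiom holds at $w$ under $\Vdash$, connectives and modalities unfold as usual along the relations $S_\pi$, and $v$ holds at $v$ only. In particular, $w\Vdash[\pi]\neg v$ says that $w\rel{\pi}v$ fails. Each line of the following table is obtained by evaluating the indicated instance at $w$.
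\[
\begin{array}{lll}
\text{Axiom} & \text{Instance} & \text{Consequence}\\ \hline
\ax{T} & \varphi=\neg w & w\rel{\alpha}w\\
\ax{4} & \varphi=\neg v & w\rel{\alpha}u\text{ and }u\rel{\alpha}v\text{ imply }w\rel{\alpha}v\\
\ax{5} & \varphi=\neg w & w\rel{\equiv}v\text{ implies }v\rel{\equiv}w\\
\ax{Inc} & \varphi=\neg v & w\rel{\preceq}v\text{ implies }w\rel{\equiv}v\\
\ax{Conn} & \varphi=w,\ \psi=v & w\rel{\equiv}v\text{ implies }w\rel{\preceq}v\text{ or }v\rel{\preceq}w\\ \hline
\ax{Comp1} & \varphi=\neg v & w\rel{\equiv}v\text{ iff }w\rel{\preceq}v\text{ or }w\rel{\preceq^\sim}v\\
\ax{Comp2} & x=v & \text{not both }w\rel{\preceq}v\text{ and }w\rel{\preceq^\sim}v\\
\ax{Red}_; & \varphi=\neg v & w\rel{\pi;\pi'}v\text{ iff }w\rel{\pi}u\text{ and }u\rel{\pi'}v\text{ for some }u\\
\ax{Red}_\cup & \varphi=\neg v & w\rel{\pi\cup\pi'}v\text{ iff }w\rel{\pi}v\text{ or }w\rel{\pi'}v\\
\ax{Add1} & \varphi=\neg v,\ \psi=\top & w\rel{\pi\cap\pi'}v\text{ implies }w\rel{\pi}v\\
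\ax{Add1} & \varphi=\top,\ \psi=\neg v & w\rel{\pi\cap\pi'}v\text{ implies }w\rel{\pi'}v\\
\ax{Add2} & x=v & w\rel{\pi}v\text{ and }w\rel{\pi'}v\text{ imply }w\rel{\pi\cap\pi'}v\\
\ax{Conv1} & \varphi=w & w\rel{\pi}v\text{ implies }v\rel{-\pi}w\\
\ax{Conv2} & \varphi=w & w\rel{-\pi}v\text{ implies }v\rel{\pi}w\\
\ax{Red}_? & \psi=\neg v & w\rel{\varphi?}v\text{ iff }w=v\text{ and }w\Vdash\varphi\\ \hline
\end{array}
\]
The lines for \ax{5} and \ax{Conn} use $w\rel{\equiv}w$, from the first line, to obtain the antecedent of the axiom.

The upper part of the table shows that $S_\preceq$ is a preorder, that $S_\equiv$ is an equivalence relation, and that C1 and C2 hold. So $M_L$ is an MCM. The lower part, together with Lemma~\ref{lem:force}(a) and (c), shows that $S$ and $\Vdash$ satisfy the recursive clauses that define $R$ and $\models$ in Definition~\ref{def:truth}. The base cases agree by the definition of $M_L$. Hence, by simultaneous induction on programs and formulas, $S_\pi=R_\pi$, and $w\Vdash\varphi$ iff $M_L,w\models\varphi$.
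\end{proof}

We have reached the main result.

\begin{theorem}\label{thm:main}
A formula belongs to $\DLCA$ if and only if it is valid in the class of multi-agent cognitive models. More generally, for every logic $L$, we have $\varphi\in L$ if and only if $M\models\varphi$ for every MCM $M$ with $M\models L$.
\end{theorem}
\begin{proof}
In the general statement, the left-to-right direction is trivial. If $\varphi\notin L$, then $\neg\varphi$ is $L$-consistent. By Lemma~\ref{lem:decisive}, it is $L^*$-consistent for some decisive logic $L^*\supseteq L$. By Lemmas~\ref{lem:force} and~\ref{lem:model}, $M_{L^*}$ is an MCM, $M_{L^*}\models L$, and $\neg\varphi$ is true at some world of $M_{L^*}$. The first statement is the case $L=\DLCA$, since $M\models\DLCA$ for every MCM $M$ by Proposition~\ref{prop:sound}.
\end{proof}

The argument of \cite{L21} also shows that every \emph{consistent theory} is satisfiable. Such a theory is a set $\Sigma\supseteq\DLCA$ that omits $\bot$ and is closed under modus ponens and \ax{Cov}. The present proof gives this as well. The proofs of Lemmas~\ref{lem:witness} and~\ref{lem:decisive} apply \ax{Nec} only to theorems of $\DLCA$, except in showing $L\subseteq L^*$, where $\DLCA\subseteq L^*$ is enough for $L^*$ to be a logic. With $\Sigma$ in place of $L$ and $\varphi=\top$, they therefore yield $\Gamma\supseteq\Sigma$ and a decisive logic $L^*\subseteq\Gamma$. By (\ref{eq:star}) for $\pi=\top?$ and $\psi=\top$, some nominal $x$ lies in $\Gamma$. For each $\psi\in\Gamma$, the formula $x\wedge\psi$ lies in $\Gamma$ and so is $L^*$-consistent. Thus the representative of $x$ satisfies all of $\Sigma$ in $M_{L^*}$.

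\section{Application to Game Theory}\label{sec:games}

To describe games, Lorini adds constants $\play(i,a)$, where $a$ ranges over a set $\Act$ of actions. We take $\Act$ to be finite, as the second axiom below requires. An \emph{MCM with choices} is an MCM together with functions $C_i:W\to\Act$, and $\play(i,a)$ is true at $w$ iff $C_i(w)=a$. The functions must satisfy the following constraint, for all $i$, $w$ and $\delta:\Agt\to\Act$:
\begin{description}
\item[(C5)] if for each agent $j$ there is $w_j\equiv_i w$ with $C_j(w_j)=\delta(j)$, then there is $v\equiv_i w$ with $C_j(v)=\delta(j)$ for all $j$.
\end{description}
The logic $\DLCAG$ is the least logic in the enlarged language that contains
\begin{align*}
&\play(i,a)\to\neg\play(i,b)\quad\text{for }a\neq b \tag{\ax{MostAct}}\\
&\textstyle\bigvee_{a\in\Act}\play(i,a) \tag{\ax{LeastAct}}\\
&\textstyle\big(\bigwedge_{j\in\Agt}\dia{\equiv_i}\play(j,\delta(j))\big)\to\dia{\equiv_i}\bigwedge_{j\in\Agt}\play(j,\delta(j)). \tag{\ax{SIC}}
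\end{align*}
Its completeness \cite[Theorem~2]{L21} now needs no further model construction.

\begin{theorem}
For finite $\Act$, a formula belongs to $\DLCAG$ if and only if it is true at every world of every MCM with choices.
\end{theorem}
\begin{proof}
Treat the new constants as atomic propositions. \ax{MostAct} and \ax{LeastAct} hold throughout an MCM exactly when its valuation on these constants comes from functions $C_i:W\to\Act$. In that case, \ax{SIC} holds throughout the model exactly when C5 does. By Proposition~\ref{prop:sound}, the MCMs $M$ with $M\models\DLCAG$ are therefore precisely the MCMs with choices. Apply Theorem~\ref{thm:main} with $L=\DLCAG$.
\end{proof}

\section{Conclusion and perspectives}\label{sec:concl}

We have derived the completeness of $\DLCA$ from one instance of the covering rule, one chain of formulas and one substitution table. Lorini obtains his third completeness theorem, for belief and desire revision, from the first by reduction axioms. That step does not depend on how the first theorem is proved, and we have not revisited it.

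\paragraph{Other constraints on models}
Lemmas~\ref{lem:witness}--\ref{lem:force} use only \ax{K}, \ax{Red}$_;$, \ax{Red}$_?$, \ax{Most} and the rules. The axioms that concern cognitive attitudes enter the completeness proof only through the table in Lemma~\ref{lem:model}. A further constraint on models that can be expressed by nominal instances of an axiom thus costs one more line of that table.

\paragraph{Well-foundedness}
Lorini conjectures that two further axioms give completeness for models whose desirability orderings are well-founded and whose plausibility orderings are conversely well-founded. Theorem~\ref{thm:main} gives completeness of this extension for the models in which all instances of the two axioms hold. These instances provide extremal worlds only for definable sets, so the theorem does not settle the conjecture.

\end{document}
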